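# THE REGULAR OPERATIONS ON A DISTRIBUTIVE LATTICE WITH APPLICATIONS TO THE GREEDY ALGORITHM AND STRAIGHTENING LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** All operations that turn a given finite distributive lattice into a regular algebraic poset in the sense of Faigle and Kern are determined. Ordered pointwise, they form a distributive lattice with the meet at the top and Hoffman's reduced meet at the bottom, and they are counted by a product formula. Each of them has an explicit set representation and a greedy algorithm. As an application, we classify those compatible algebras with straightening laws of Hibi and Li whose relations retain the join.

For convex geometries given by the list of their closed sets, in contrast, it is NP-complete to decide whether a regular operation other than intersection exists.

*Key words and phrases.* Algebraic poset, convex geometry, distributive lattice, greedy algorithm, reduced meet, straightening law, submodular.

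## 1. Introduction

Submodular functions on a lattice are usually defined by means of the join and the meet. The greedy algorithm, however, can do without the meet. Hoffman [1982] introduced a "reduced meet" for the antichains of an order, which leads to a second greedy theory on the same distributive lattice (*cf.* Krüger [2000]). Faigle and Kern [1998] treat both theories in their model of *algebraic posets*, where the meet is replaced by an almost arbitrary operation. The operation is *regular* if the values of a modular function can be prescribed freely along every maximal chain. This is the property that yields marginal vectors and greedy solutions.

Their two examples show that one lattice may be regular in more than one way. Which operations make a given lattice regular?

Further examples can be read off from work on toric rings. The meet and the reduced meet belong to the order polytope and the chain polytope of Stanley [1986] (see Hibi [1987] and Hibi and Li [2015]). Makhlin [2020] attaches operations to the chain-order polytopes of Fang *et al.* [2017]. The most general construction known to us is that of the relative poset polytopes of Feigin and Makhlin [2021]. Hibi and Li [2015, Question 5.1] raise a related classification problem for toric rings, in which the join may be altered as well. Bănaru and Ene [2019] show that there is only one such ring precisely when the underlying order is a disjoint union of chains.

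We answer the question completely for finite distributive lattices. We associate with the underlying order certain subsets, its "handles", and prove that a regular operation amounts to the free choice of one ideal in each handle. The earlier constructions are exhaustive exactly when the handles are pairwise disjoint. They give at most $n^n$ operations for an order with $n$ elements, whereas the maximal number of regular operations is $2^{n^2/8+O(n\log n)}$.

Convex geometries are also regular algebraic posets under intersection. Here we show that already the existence of a second regular operation is an NP-complete problem. We should point out that we solve the problem of Hibi and Li only in the case where the join is retained.

Section 2 derives the basic consequences of regularity. The operations are constructed in Section 3 and shown to be the only ones in Section 4. The greedy algorithm and straightening laws are the subject of Section 5. Section 6 contains the hardness result.

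## 2. Operations and Modular Functions

Let $P=(N,\le)$ be an order with $n\ge 1$ elements and $\mathcal D(P)$ its lattice of ideals. Every finite distributive lattice with more than one element is of this form. We write $\mathrm{id}(S)$ for the ideal generated by $S\subseteq N$ and $\mathrm{MAX}(S)$ for the set of maximal elements of $S$. A *filter* is the complement of an ideal, and ${\uparrow}w=\{x\mid x\ge w\}$. We abbreviate $X\cup\{u\}$ and $X\setminus\{u\}$ to $X+u$ and $X-u$.

With a view to Section 6, we work in slightly greater generality. A *convex geometry* on $N$ is an intersection-closed family $\mathcal L$ containing $\emptyset$ and $N$ such that every $X\ne N$ in $\mathcal L$ has an extension $X+u\in\mathcal L$ with $u\notin X$. If $A\subseteq C$ are in $\mathcal L$, then $C$ can be reached from $A$ within $\mathcal L$ by adding one element at a time (intersect such a chain from $A$ to $N$ with $C$). An element $u\in C$ is *extreme* in $C$ if $C-u\in\mathcal L$.

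We call $(A,B)$ an *algebraic pair* of $\mathcal L$ if $A,B\in\mathcal L$ are incomparable and $A\cup B=B+u\in\mathcal L$ for some $u$. The triples $(A,B,A\cup B)$ are exactly the algebraic triples of Faigle and Kern [1998]. An *operation* on $\mathcal L$ assigns to each algebraic pair a set
$$A*B\in\mathcal L\quad\text{with}\quad A*B\subseteq B .$$
Nothing else is assumed, not even $A*B\subseteq A$. Values on other pairs play no role in the model, and operations that agree on the algebraic pairs are identified.

A function $f:\mathcal L\to\mathbb R$ is *submodular* if
$$f(A)+f(B)\ \ge\ f(A\cup B)+f(A*B)$$
for all algebraic pairs, and *modular* if equality always holds. The operation is *regular* if the space $\mathcal M$ of modular functions has dimension $n+1$, the size of a maximal chain.

We say that a convex geometry $\mathcal L\subseteq\mathcal D(P)$ is *rich* if, for every $w\in N$, it contains all ideals $X\subseteq \mathrm{id}({\uparrow}w)$. Clearly, $\mathcal D(P)$ is rich.

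**Assumption:** In this section, $\mathcal L$ is rich and $*$ is an operation on $\mathcal L$.

**Lemma 2.1.** *Let $X\in\mathcal L$. If $m\in\mathcal M$ vanishes at $\emptyset$ and at $\mathrm{id}(q)$ for all $q\in X$, then $m(X)=0$.*

*Proof.* If $X\neq\emptyset$ has just one extreme element $u$, then all proper subsets of $X$ in $\mathcal L$ lie in $X-u$, and hence $X=\mathrm{id}(u)$. If $X$ has two extreme elements $a,b$, the algebraic pair $(X-a,X-b)$ expresses $m(X)$ by values on proper subsets of $X$. So the claim follows by induction. ◇

In particular, $\dim\mathcal M\le n+1$. If $*$ is regular, there is consequently, for each $p\in N$, a unique $h_p\in\mathcal M$ with
$$h_p(\emptyset)=0,\qquad h_p(\mathrm{id}(p))=1,\qquad h_p(\mathrm{id}(q))=0\quad(q\ne p).$$

**Lemma 2.2.** *Let $*$ be regular and $X,Y\in\mathcal L$.*

(a) *$h_p(X)=0$ if $p\notin X$, and $h_p(X)=1$ if $p\in\mathrm{MAX}(X)$.*

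(b) *$A*B\subseteq A\cap B$ for every algebraic pair.*

(c) *For a filter $F$, we have $X\cap F=Y\cap F$ if and only if $h_p(X)=h_p(Y)$ for all $p\in F$.*

*Proof.* The first part of (a) follows from Lemma 2.1. If $p$ is extreme in $X$, then $X=\mathrm{id}(p)$ or $(\mathrm{id}(p),X-p)$ is an algebraic pair. In both cases, $h_p(X)=1$. Put $v(X)=(h_p(X))_{p\in N}$. For $Z,A\in\mathcal L$, we obtain
$$\operatorname{supp} v(Z)\subseteq A\iff Z\subseteq A, \tag{1}$$
because a chain from $Z\cap A$ to $Z$ exhibits an extreme element of $Z$ outside $A$ if $Z\not\subseteq A$.

Fix $B$ and $C=B+u\neq B$ in $\mathcal L$, and let $d=v(C)-v(B)$. For $A\in\mathcal L$ with $u\in A\subsetneq C$, put $A^\circ=A*B$, and put $C^\circ=B$. Then $v(A^\circ)=v(A)-d$ in all cases. (So $d$ behaves like a column vector in the sense of Bruns and Gubeladze [1999], which suggested the next step.)

We prove $A^\circ\subseteq A$ by downward induction, starting from $C$. Given $A\ne C$, choose $c\in C\setminus A$ with $E=A+c\in\mathcal L$. Since $E^\circ\subseteq E$, the vector $d=v(E)-v(E^\circ)$ is supported in $E$. Hence $A^\circ\subseteq E$ by (1). Now $c$ is extreme in every member of $\mathcal L$ that lies in $E$ and contains $c$. Therefore both
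$$h_c(A^\circ)=-d_c\quad\text{and}\quad h_c(E^\circ)=1-d_c$$
belong to $\{0,1\}$. This forces $d_c=0$, and (1) yields $A^\circ\subseteq A$. So (b) holds.

The case $A=\mathrm{id}(u)$ shows that $d$ is supported in $\mathrm{id}(u)$, *i.e.*, $h_p(B+u)=h_p(B)$ unless $p\le u$. If $X\cap F=Y\cap F$, then $X$ and $Y$ arise from $X\cap Y$ by adding elements outside $F$. This proves the "only if" part of (c). Comparing $X$ with $\mathrm{id}(p)$ on the filter ${\uparrow}p$, we also get the second part of (a).

Finally, assume $X\cap F\not\subseteq Y$, and choose $p$ maximal in $(X\cap F)\setminus Y$. Then $p\in\mathrm{MAX}(X)$, and so $h_p(X)=1\ne0=h_p(Y)$. ◇

## 3. Forks and Handles

For a non-empty filter $U$, we set
$$K(U):=\{w\in N\setminus U\mid \text{every } x\in{\uparrow}w\setminus U \text{ lies below all elements of } U\}.$$
We call $U$ a *fork* with *handle* $K(U)$ if $U$ has at least two minimal elements and $K(U)\ne\emptyset$.

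Note that $K(U)\cup U$ is a filter and that every ideal meeting $U$ contains $K(U)$. Considering a maximal element of the handle, one sees that the forks are exactly the sets ${\uparrow}w-w$, where $w$ has at least two upper neighbors. So there are fewer than $n$ forks.

**Lemma 3.1.** *Let $U\neq U'$ be forks whose handles intersect. Then one of them contains the other. If $U'\subset U$, then $K(U)\subsetneq K(U')$, and all minimal elements of $U$ lie in $K(U')$.*

*Proof.* Let $w$ lie in both handles, and assume that there is some $x\in U\setminus U'$. We have $U\setminus U'\subseteq{\uparrow}w\setminus U'\subseteq K(U')$. So $x$ lies below all of $U'$. Hence $U'\subset U$, and no element of $U'$ is minimal in $U$. For $z\in K(U)$, every element of ${\uparrow}z\setminus U'$ belongs to $U\setminus U'$ or lies below all of $U$. Thus $z\in K(U')$. The inclusion is strict because of $x$. ◇

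The forks whose handles contain a given element $w$ therefore form a (possibly empty) chain
$$U_1\supset U_2\supset\dots\supset U_k \tag{2}$$
with increasing handles. We refer to them as the *forks of $w$*.

A *selection* $D=(D_U)$ assigns to every fork $U$ an ideal $D_U$ of the order induced on $K(U)$. We now define a product $X*_DY$ for arbitrary ideals $X,Y$ of $P$.

Among the forks that meet both $X$ and $Y$, call those with inclusionwise maximal handles *active*. Their handles are pairwise disjoint subsets of $X\cap Y$. Let $Z=X*_DY$ be given by
$$Z=(X\cap Y)\setminus\bigcup\{K(U)\setminus D_U\mid U\text{ active},\ U\cap Z=\emptyset\}. \tag{3}$$
The membership of $w$ in $Z$ depends here only on that of elements strictly above $w$. So (3) determines $Z$ uniquely, from the top down.

The set $Z$ is an ideal. Indeed, suppose $w$ is deleted on account of $U$, and $x>w$. Then $x\in U$ or $x\in K(U)\setminus D_U$, and so $x\notin Z$. We also note:
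$$X*_DY=X\cap Y\quad\text{if every fork meeting both $X$ and $Y$ meets } X\cap Y. \tag{4}$$

Next, let $w$ have the forks (2), and let $\lambda(X)$ be the number of these that meet the ideal $X$. Define
$$\chi_w(X)=\begin{cases}0&\text{if } w\notin X\\ \varepsilon_{\lambda(X)}&\text{if } w\in X,\end{cases}
\qquad\text{where}\quad \varepsilon_0=1,\quad \varepsilon_i=\chi_w(\mathrm{id}(D_{U_i}))\quad(i\ge1).$$
This is a recursion on $i$, since $\mathrm{id}(D_{U_i})$ misses $U_i$. The value $\chi_w(X)\in\{0,1\}$ depends only on $X\cap{\uparrow}w$. We put $\varphi_D(X)=\{w\mid\chi_w(X)=1\}$. Then $\mathrm{MAX}(X)\subseteq\varphi_D(X)\subseteq X$, so that $\varphi_D$ is injective.

**Theorem 3.1.** *For every selection $D$, all ideals $X,Y$ and all $w\in N$,*
$$\chi_w(X)+\chi_w(Y)=\chi_w(X\cup Y)+\chi_w(X*_DY). \tag{5}$$
*The operation $*_D$ is regular on $\mathcal D(P)$, and the functions $\chi_w$ together with the constant $1$ form a basis of $\mathcal M$.*

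*Proof.* By symmetry, we may assume that $\lambda(X)\le\lambda(Y)$ and that $w\in X$ implies $w\in Y$. Then $\chi_w(X\cup Y)=\chi_w(Y)$. It remains to show $\chi_w(Z)=\chi_w(X)$ for $Z=X*_DY$.

If $\lambda(X)=0$, then $w$ lies in no active handle. So $w\in Z$ if and only if $w\in X$, and $\lambda(Z)=0$.

If $\lambda(X)=i\ge1$, then $U=U_i$ is active. In the case where $Z$ meets $U$, we have $\lambda(Z)=i$. Otherwise (3) gives $Z\cap K(U)=D_U$, and thus
$$Z\cap{\uparrow}w=D_U\cap{\uparrow}w=\mathrm{id}(D_U)\cap{\uparrow}w .$$
In either case, $\chi_w(Z)=\varepsilon_i=\chi_w(X)$.

So the $\chi_w$ are modular. They vanish at $\emptyset$, and the matrix $(\chi_w(\mathrm{id}(p)))$ is unitriangular. Together with $1$, they are therefore $n+1$ independent members of $\mathcal M$. ◇

In the terminology of Faigle and Kern, $\varphi_D$ is a regular representation.

The selection can be recovered from the operation. For a fork $U$, let $X_U=\mathrm{id}(U)\setminus U$, and fix two distinct minimal elements $a_U,b_U$ of $U$. Then $(X_U+a_U,\,X_U+b_U)$ is an algebraic pair of every rich convex geometry. By Lemma 3.1, a fork with a larger handle misses both sets. So $U$ is active, and
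$$\big((X_U+a_U)*_D(X_U+b_U)\big)\cap K(U)=D_U. \tag{6}$$

## 4. The Classification

**Theorem 4.1.** *Let $\mathcal L\subseteq\mathcal D(P)$ be a rich convex geometry. Every regular operation on $\mathcal L$ is the restriction of $*_D$ for exactly one selection $D$. Conversely, if $*_D$ maps the algebraic pairs of $\mathcal L$ into $\mathcal L$, then its restriction is regular.*

*Proof.* The converse holds because $1$ and the $\chi_w$ remain independent on $\mathcal L$. Uniqueness follows from (6).

Let $*$ be regular on $\mathcal L$, and define a selection by
$$D_U:=\big((X_U+a_U)*(X_U+b_U)\big)\cap K(U).$$
Let $h_p$ and $h'_p$ be the functions of Section 2 for $(\mathcal L,*)$ and $(\mathcal D(P),*_D)$ respectively. It suffices to prove $h_p=h'_p$ on $\mathcal L$ for all $p$. For then modularity gives $h'_p(A*B)=h'_p(A*_DB)$ for every algebraic pair of $\mathcal L$, and Lemma 2.2(c) yields $A*B=A*_DB$.

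Fix $w$, put $F={\uparrow}w$, and assume inductively that $h_p=h'_p$ for all $p>w$. Every ideal $Y$ of $F$ is the intersection of $F$ with
$$\hat Y=Y\cup(\mathrm{id}(F)\setminus F)\in\mathcal L .$$
By Lemma 2.2(c), we may regard $h_p$ and $h'_p$, for $p\in F$, as functions on the ideals of $F$. We must show that $g=h_w-h'_w$ is zero. By definition, $g$ vanishes at $\emptyset$ and at the principal ideals of $F$.

A *square* $(Y;a,b)$ consists of an ideal $Y$ of $F$ and distinct minimal elements $a,b$ of $F\setminus Y$. Necessarily $w\in Y$. Put
$$Z=\big((\hat Y+a)*(\hat Y+b)\big)\cap F,\qquad Z'=\big((\hat Y+a)*_D(\hat Y+b)\big)\cap F .$$
Both sets lie in $Y$, by Lemma 2.2(b). For $p\in F$, we have
$$h_p(Y+a)+h_p(Y+b)=h_p(Y+a+b)+h_p(Z), \tag{7}$$
and likewise for $h'_p$ and $Z'$. The induction hypothesis and Lemma 2.2(c) now imply $Z-w=Z'-w$. Call the square *good* if $Z=Z'$. A good square satisfies
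$$g(Y+a)+g(Y+b)=g(Y+a+b)+g(Z). \tag{8}$$
We exhibit two kinds of good squares.

(i) *If some $y\in Y$ is not below $a$, then $(Y;a,b)$ is good.*

We may take $y$ maximal in $Y$, and clearly $y\ne w$. Adding $a$ does not change $h_y$. So (7) gives $h_y(Z)=h_y(Y)=1$. Hence $y$ lies in $Z$, and thus also in $Z'$. Being non-empty ideals of $F$, both $Z$ and $Z'$ contain $w$.

(ii) *If $U=F\setminus Y$ has at least two minimal elements and lies above all of $Y$, then $U$ is a fork and $(Y;a_U,b_U)$ is good.*

Indeed, $w\in Y\subseteq K(U)$ and $\hat Y=X_U$. The definition of $D_U$ and (6) give $Z=D_U\cap F=Z'$.

Suppose now that $C$ is an ideal of $F$ of least cardinality with $g(C)\neq0$. Then $C$ has two distinct maximal elements $a,b$. Let $Y=C-a-b$, let $M$ be the set of minimal elements of $F\setminus Y$, and write $g_{xy}=g(Y+x+y)$ for distinct $x,y\in M$.

For distinct $x,y,z\in M$, the square $(Y+x;y,z)$ is good by (i), and its set $Z$ has fewer than $|C|$ elements. So (8) yields
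$$g_{xy}+g_{xz}=g(Y+x+y+z).$$
Interchanging $x$ and $y$, we find $g_{xz}=g_{yz}$. Hence all the numbers $g_{xy}$ are equal to $g_{ab}=g(C)$. (This is trivial if $|M|=2$.)

On the other hand, some square $(Y;x,y)$ is good. If an element of $M$ fails to lie above all of $Y$, this follows from (i), and otherwise from (ii). For this square, (8) and the minimality of $C$ give $g_{xy}=0$, a contradiction. ◇

We order operations pointwise, by inclusion of their values on the algebraic pairs. In terms of ideals, the *reduced meet* is
$$X\sqcap Y=\mathrm{id}\big(X\cap Y\cap(\mathrm{MAX}(X)\cup\mathrm{MAX}(Y))\big).$$
We can now state our main result.

**Theorem 4.2.** *The map $D\mapsto *_D$ is an order isomorphism from the distributive lattice*
$$\prod_{U\ \mathrm{fork}}\mathcal D(K(U))$$
*onto the set of all regular operations on $\mathcal D(P)$. In particular, there are exactly $\prod_U|\mathcal D(K(U))|$ regular operations. The greatest is the meet, and the least is the reduced meet.*

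*Proof.* The map is bijective by Theorems 3.1 and 4.1. Assume $D_U\subseteq D'_U$ for all $U$, and let $Z=X*_DY$ and $Z'=X*_{D'}Y$. We verify $Z\subseteq Z'$ from the top down. If $w\in (X\cap Y)\setminus Z'$, then $w\in K(U)\setminus D'_U$ for an active $U$ that misses $Z'$. By induction, $U$ misses $Z$, and so $w\notin Z$. The inverse map preserves the order by (6).

The selection $D_U=K(U)$ gives the meet. The reduced meet is regular (Faigle and Kern [1998, Proposition 4.2]). No element of $K(U)$ is maximal in $X_U+a_U$ or $X_U+b_U$, and $K(U)$ is a filter of $X_U$. So (6) shows that its selection is $D_U=\emptyset$. ◇

**Corollary 4.1.** (a) *The meet is the only regular operation on $\mathcal D(P)$ if and only if no element of $P$ has two upper neighbors.*

(b) *An increasing function on $\mathcal D(P)$ that is submodular for some regular operation is submodular for the reduced meet.* ◇

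### 4.1 Comparison with Earlier Models

Let $\le'$ be an order on $N$ that is weaker than $\le$, and let $\sqcap'$ be its reduced meet. Following Feigin and Makhlin [2021], assume that $\mathcal D(P)$ is closed under $\sqcap'$. Then $\sqcap'$ is regular on $\mathcal D(P)$, since the incidence vectors of the sets $\mathrm{MAX}'(X)$ of $\le'$-maximal elements satisfy the modular equations and are unitriangular on the principal ideals of $P$. We call such an operation *relative*.

The *chain-order* operations of Makhlin [2020] are the special case where a set $O\subseteq N$ is given and $p<'q$ means $p<q$ and $p\notin O$. Explicitly,
$$X\sqcap'Y=\mathrm{id}\big(X\cap Y\cap(O\cup\mathrm{MAX}(X)\cup\mathrm{MAX}(Y))\big).$$

**Proposition 4.1.** *If the handles of $P$ are pairwise disjoint, every regular operation on $\mathcal D(P)$ is a chain-order operation. Otherwise, some regular operation is not relative. In any case, there are at most $n^n$ relative operations.*

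*Proof.* By (6), the selection of a chain-order operation consists of the ideals of the handles $K(U)$ generated by $O\cap K(U)$. For disjoint handles, we may therefore take $O=\bigcup_UD_U$.

Consider a relative operation with selection $D$. Let $O_U$ consist of the elements of $K(U)$ that are $\le'$-maximal in $X_U+a_U$ or in $X_U+b_U$. Since $K(U)$ is a filter of $X_U$, (6) shows that $O_U$ generates $D_U$.

Let $w$ have the forks (2), and let $i<j$. We have $\mathrm{id}(U_i)=\mathrm{id}({\uparrow}w)=\mathrm{id}(U_j)$. So Lemma 3.1 gives $X_{U_i}+a_{U_i}+b_{U_i}\subseteq X_{U_j}$, and $w\in O_{U_j}$ implies $w\in O_{U_i}$. For each $w$, there are thus at most $k+1\le n$ possibilities for the set of forks $U$ with $w\in O_U$. This proves the bound.

If some $w$ has $k\ge2$, a selection with $D_{U_1}=\emptyset$ and $D_{U_2}=\mathrm{id}(w)\cap K(U_2)$ would require $w\in O_{U_2}\setminus O_{U_1}$. Its operation is not relative. ◇

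**Example 4.1.** *In the product of two chains with $r$ and $s$ elements, the handles are the singletons formed by the elements with two upper neighbors. So there are exactly $2^{(r-1)(s-1)}$ regular operations, all of chain-order type.*

*The order $w<p,q<a,b$ has the handles $\{w\}$ and $\{w,p,q\}$, and hence $2\cdot5=10$ regular operations. The one with $\mathrm{id}(p)*\mathrm{id}(q)=\emptyset$ and $\mathrm{id}(a)*\mathrm{id}(b)=\{w\}$ is not relative.*

**Proposition 4.2.** *The maximal number of regular operations on $\mathcal D(P)$, taken over all orders with $n$ elements, is $2^{n^2/8+O(n\log n)}$.*

*Proof.* Stack $k=\lfloor n/4\rfloor$ two-element antichains on top of an antichain with $n-2k$ elements. Then $k$ handles contain the bottom antichain, which gives at least $2^{k(n-2k)}$ selections.

For the upper bound, choose an element with the largest number $k$ of forks. By Lemma 3.1, the elements $a_U$ and $b_U$ of these forks form two disjoint chains of size $k$. An ideal of a given handle can meet these chains in at most $(k+1)^2$ ways. Each of the other $n-2k$ elements lies in at most $k$ handles. So there are at most $(k+1)^{2n}2^{k(n-2k)}$ selections, and $k(n-2k)\le n^2/8$. ◇

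## 5. The Greedy Algorithm

Let $*$ be a regular operation on $\mathcal D(P)$. By (6), fewer than $n$ evaluations of $*$ reveal its selection $D$, and hence the basis of Theorem 3.1. Given a submodular function $f$ and a linear map $\gamma:\mathcal M\to\mathbb R$, consider the problem
$$\max\{\gamma(m)\mid m\in\mathcal M,\ m\le f\}. \tag{9}$$
Put $c_0=\gamma(1)$ and $c_w=\gamma(\chi_w)$. The feasible solutions of the dual are the vectors $\rho\ge0$ with
$$\sum_X\rho_X=c_0\quad\text{and}\quad\sum_X\rho_X\chi_w(X)=c_w\quad(w\in N). \tag{10}$$

Let $w$ have the forks (2). Writing $[\cdot]$ for the truth value, we have
$$\chi_w(X)=[w\in X]-\sum_{i=1}^k(\varepsilon_{i-1}-\varepsilon_i)\,[X\cap U_i\ne\emptyset].$$
Suppose that the support of $\rho\ge0$ is a chain, and put $y_w=\sum_{X\ni w}\rho_X$. The ideals meeting $U$ then have total weight $\max_{u\in U}y_u$. So the equations for the $c_w$ in (10) become
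$$y_w=c_w+\sum_{i=1}^k(\varepsilon_{i-1}-\varepsilon_i)\max_{u\in U_i}y_u\qquad(w\in N), \tag{11}$$
where $k$, $U_i$ and $\varepsilon_i$ depend on $w$. This is an analogue of the inverse transfer maps of Stanley [1986] and Fang *et al.* [2017]. It determines $y$ from the top down. In turn, $y$ and $c_0$ determine $\rho$, as $\rho_X$ is the length of the interval
$$\{t\in(0,c_0]\mid X=\{w\mid y_w\ge t\}\}. \tag{12}$$
Hence (10) has at most one non-negative solution supported on a chain.

**Greedy Algorithm:**

*Phase 1:* Compute $y$ from (11). Stop unless $y$ is order-reversing and $0\le y_w\le c_0$ for all $w$. Define $\rho$ by (12).

*Phase 2:* Extend the support of $\rho$ to a maximal chain of $\mathcal D(P)$, and compute the modular function $m$ that agrees with $f$ on this chain.

**Theorem 5.1.** *Let $*$ be regular on $\mathcal D(P)$ and $f$ submodular with respect to $*$. If the algorithm stops in Phase 1, then (9) is unbounded. Otherwise, $m$ is optimal for (9) and $\rho$ is optimal for its dual.*

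*Proof.* We use Hoffman's uncrossing argument (*cf.* Faigle and Kern [1998, Proposition 5.1]). If the dual is feasible, its solutions form a compact set. List the ideals by decreasing size and choose the lexicographically largest solution. Its support is a chain, since (5) would allow us to shift weight from incomparable $X,Y$ to $X\cup Y$ and $X*_DY$. So Phase 1 does not stop. As (9) is always feasible, the first claim follows.

If Phase 1 does not stop, $\rho$ satisfies (10). The function $m$ exists by regularity. A modular function that agrees with a submodular $f$ on a maximal chain satisfies $m\le f$ (Faigle and Kern [1998, Corollary 3.1]). Complementary slackness now shows optimality. ◇

The algorithm needs $n+1$ values of $f$ and a number of arithmetic operations that is polynomial in $n$.

### 5.1 Straightening Laws

Consider an algebra over a field generated by distinct monomials $\omega_X=t\,x^{v(X)}$, $X\in\mathcal D(P)$. A product of generators is *standard* if the ideals involved form a chain. Hibi and Li [2015] speak of a *compatible algebra with straightening laws* if the standard products form a basis and, for all incomparable $X,Y$,
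$$\omega_X\omega_Y=\omega_Z\omega_W\quad\text{with}\quad Z\subseteq X\cap Y,\quad W\supseteq X\cup Y .$$
Algebras with the same relations are identified.

**Corollary 5.1.** *The compatible algebras with straightening laws on $\mathcal D(P)$ in which always $W=X\cup Y$ correspond bijectively to the selections $D$. Their relations are $\omega_X\omega_Y=\omega_{X*_DY}\,\omega_{X\cup Y}$.*

*Proof.* Given $D$, take $v(X)=(\chi_w(X))_w$. The relations hold by (5), and uncrossing turns every product into a standard one. Different standard products are different monomials, because (10) has at most one non-negative solution supported on a chain.

Conversely, consider such an algebra. The vectors $(1,v(X))$ along a maximal chain are linearly independent, since an integral dependence would equate two standard products. So $(X,Y)\mapsto Z$ restricts to a regular operation, whose modular functions are spanned by the coordinates of $(1,v)$. By Theorem 4.2, this restriction is $*_D$ for a unique $D$. Each $\chi_w$ is then a linear combination of those coordinates, and so satisfies the equations for *all* incomparable pairs. Comparison with (5) gives $\varphi_D(Z)=\varphi_D(X*_DY)$, *i.e.*, $Z=X*_DY$. ◇

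## 6. Convex Geometries

Intersection is a regular operation on every convex geometry (Faigle and Kern [1998, Proposition 3.2]). In the distributive case, Corollary 4.1 tells at a glance whether there is another one. In general, the choices in different handles interact.

**Theorem 6.1.** *It is NP-complete to decide whether a convex geometry, given by the list of its members, has a regular operation that differs from intersection on some algebraic pair.*

*Proof.* The regularity of a given operation is checked by a rank computation. So the problem is in NP.

We reduce from the satisfiability problem for formulas with three literals per clause and at most four occurrences of each variable, which is NP-complete (Tovey [1984]). Let $T_1,\dots,T_s$, with $s\ge2$ and indices modulo $s$, be the clauses, viewed as disjoint sets of *occurrences* of literals. A *conflict* is a pair of occurrences of complementary literals, listed once in an arbitrary order $(t,t')$.

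*Step 1: The order.* The minimal elements of $P_0=(N_0,\le)$ are the occurrences and one isolated element $o$. For every conflict $(t,t')$, add an element $e$ above $t'$. The occurrences and these elements $e$ are called *inner*. We define two kinds of *sites*:

- $S=T_{j+1}+t$, for every $j$ and every $t\in T_j$;
- $S=\{t,t',e\}$, for every conflict.

For every site $S$, add maximal elements $a_S,b_S$ lying above exactly the elements of $S$. For every inner $w$, add a maximal element $w^+$ lying above exactly the elements of $\mathrm{id}(w)$.

The forks are the sets $U_w={\uparrow}w-w$ with $w$ inner. We claim $K(U_w)=\{w\}$. An element of this handle lies below $w^+$. So the only other candidate is $t'$ in the case $w=e$, and it is excluded by $(t')^+$. A selection is thus given by the set $R$ of inner elements $w$ with $D_{U_w}=\emptyset$. We write $*_R$ for its operation.

Put $G_S=S+o$ and $Z_S=(G_S+a_S)*_R(G_S+b_S)$. By (3), a site of the first kind has $Z_S=G_S\setminus R$. For a site of the second kind, $Z_S$ arises from $G_S$ by deleting $t$ if $t\in R$, deleting $e$ if $e\in R$, and deleting $t'$ if both $e$ and $t'$ are in $R$.

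A set *obeys the rule* $T\to z$ if it contains $z$ or does not contain $T$. We attach to the two kinds of sites the rules
$$T_{j+1}\to t\qquad\text{and}\qquad \{t\}\to e,\quad\{e\}\to t,\quad\{o\}\to t'$$
respectively. In every rule, $T$ is non-empty and disjoint from $\mathrm{id}(z)$. Call $R$ *admissible* if each $Z_S$ obeys the rules of $S$. This means:

- if $R$ meets $T_j$, then $R$ meets $T_{j+1}$;
- for every conflict, $e\in R$ if and only if $t\in R$, and $t,t'$ are not both in $R$.

A non-empty admissible set contains an occurrence from each clause and no conflict, and so yields a satisfying assignment. Conversely, the true occurrences of a satisfying assignment extend to a non-empty admissible set. It remains to construct a convex geometry of polynomial size whose regular operations correspond to the admissible sets.

*Step 2: A geometry that is closed under every $*_R$.* Call an ideal *tame* if it contains $w^+$ whenever it meets $U_w$. Unions and intersections of tame ideals are tame, and (4) gives $X*_RY=X\cap Y$ for tame $X,Y$. Adding $w^+$ for all inner $w\in X$ embeds any ideal $X$ into a tame ideal of size at most $2|X|$.

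List $N_0$ in the following order: $o$, the occurrences $t$, the elements $t^+$, the elements $e$, the elements $e^+$, and finally all $a_S,b_S$. Every initial segment of this list is a tame ideal.

An occurrence takes part in at most three conflicts. So there is an absolute constant $\kappa$ with $|\mathrm{id}({\uparrow}w)|\le\kappa$ for all $w\in N_0$ and $|G_S|+2\le\kappa$ for all sites. Let $\mathcal B=\mathcal B_1\cup\mathcal B_2$, where

- $\mathcal B_1$ consists of the ideals contained in a tame ideal of size at most $2\kappa$;
- $\mathcal B_2$ consists of the tame ideals $X$ containing a (possibly empty) initial segment $I$ with $|X\setminus I|\le2\kappa$.

Every subideal of a member of $\mathcal B_1$ is in $\mathcal B_1$, and $\mathcal B_2$ is closed under intersection. Hence $\mathcal B$ is closed under intersection and under every $*_R$. A member of $\mathcal B_2$ other than $N_0$ can be extended by its first missing element. A member of $\mathcal B_1\setminus\mathcal B_2$ can be extended inside a tame ideal of size at most $2\kappa$. So $\mathcal B$ is a convex geometry. It is rich by the choice of $\kappa$, and it can be listed in polynomial time.

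*Step 3: One geometry for each rule.* Number the rules $1,\dots,q$. Let rule $r$ be $T\to z$, attached to the site $S$. Let $\mathcal K_r\subseteq\mathcal B$ consist of

- the ideals contained in $G_S$ that obey $T\to z$;
- the sets $G_S+a_S$ and $G_S+b_S$;
- one unrefinable chain of $\mathcal B$ from $G_S+a_S+b_S$ to $N_0$.

This family contains $\emptyset$ and is closed under intersection. Consider a member $X\subsetneq G_S$. If $z\in X$, it can be extended by any minimal element of $G_S\setminus X$. Otherwise, it can be extended by a minimal element of $\mathrm{id}(z)\setminus X$, because this element is not in $T$. So $\mathcal K_r$ is a convex geometry.

Every fork meets $G_S$ in at most one element. By (4), $*_R$ therefore agrees with intersection on ideals contained in $G_S$, as it does on comparable ideals. Hence $\mathcal K_r$ is closed under $*_R$ if and only if $Z_S$ obeys rule $r$.

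*Step 4: Combining the rules.* Let $P$ arise from $P_0$ by adding isolated elements $x_1,\dots,x_q$. This does not change the forks or the handles. Put
$$\mathcal L=\mathcal B\ \cup\ \{X+x_r\mid 1\le r\le q,\ X\in\mathcal K_r\}\ \cup\ \{N_0\cup\{x_i,\dots,x_j\}\mid 1\le i\le j\le q\}.$$
Since $\mathcal K_r\subseteq\mathcal B$, this family is closed under intersection. The extension property holds in each of its parts, and $N_0$ extends to $N_0+x_1$. So $\mathcal L$ is a convex geometry of polynomial size. It is rich because $\mathcal B$ is rich and $\{x_r\}\in\mathcal L$.

Assume that $*_R$ maps the algebraic pairs of $\mathcal L$ into $\mathcal L$. If rule $r$ is attached to $S$, the pair $(G_S+a_S+x_r,\ G_S+b_S+x_r)$ has the product $Z_S+x_r$. So $Z_S\in\mathcal K_r$, and $R$ is admissible.

Conversely, let $R$ be admissible and $X,Y\in\mathcal L$. If one of the two sets contains $N_0$, then $X*_RY=X\cap Y$ by (4). Otherwise, each contains at most one of the elements $x_r$. If they share some $x_r$, their product lies in $\mathcal L$ by Step 3. If they do not, it lies in $\mathcal B$ by Step 2.

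By Theorem 4.1, the regular operations on $\mathcal L$ therefore correspond bijectively to the admissible sets, with intersection corresponding to $R=\emptyset$. So there is a second regular operation if and only if the formula is satisfiable. ◇

## References

[1] D. Bănaru and V. Ene [2019]: *Compatible algebras with straightening laws on distributive lattices.* arXiv:1905.11331.

[2] W. Bruns and J. Gubeladze [1999]: *Polytopal linear groups.* Journal of Algebra 218, 715-737.

[3] U. Faigle and W. Kern [1998]: *An algebraic framework for the greedy algorithm with applications to the core and Weber set of cooperative games.* Manuscript dated 29 October 1998.

[4] X. Fang, G. Fourier, J.-P. Litza, and C. Pegel [2017]: *A continuous family of marked poset polytopes.* arXiv:1712.01037.

[5] E. Feigin and I. Makhlin [2021]: *Relative poset polytopes and semitoric degenerations.* arXiv:2112.05894.

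[6] T. Hibi [1987]: *Distributive lattices, affine semigroup rings and algebras with straightening laws.* In: *Commutative Algebra and Combinatorics*, Advanced Studies in Pure Mathematics 11, 93-109.

[7] T. Hibi and N. Li [2015]: *Chain polytopes and algebras with straightening laws.* Acta Mathematica Vietnamica 40, 447-452.

[8] A.J. Hoffman [1982]: *Ordered sets and linear programming.* In: *Ordered Sets*, I. Rival, ed., Reidel, 619-654.

[9] U. Krüger [2000]: *Structural aspects of ordered polymatroids.* Discrete Applied Mathematics 99, 125-148.

[10] I. Makhlin [2020]: *Gröbner fans of Hibi ideals, generalized Hibi ideals and flag varieties.* arXiv:2003.02916.

[11] R.P. Stanley [1986]: *Two poset polytopes.* Discrete and Computational Geometry 1, 9-23.

[12] C.A. Tovey [1984]: *A simplified NP-complete satisfiability problem.* Discrete Applied Mathematics 8, 85-89.
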